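\documentclass[longbibliography]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\uv}{\mathbf{e}}
\newcommand{\pij}{\langle ij\rangle}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Sharp range of analyticity of the energy in a high-dimensional Ising spin glass with correlated disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Nishimori showed that the average energy of the $\pm J$ Ising spin glass stays analytic in a special subspace of the phase diagram when a sufficiently weak plaquette coupling $K_2$ is added to the distribution of the bonds. We determine how weak this coupling must be, to leading order for large dimension $d$. For any $g_0<4/3$ and all sufficiently large $d$, the energy in the subspace is analytic at every temperature whenever $0\le 2(d-1)K_2\le g_0$. If instead $2(d-1)K_2$ is fixed strictly between $4/3$ and $g_*\approx 2.755$, the energy is discontinuous for all sufficiently large $d$. The threshold of analyticity is therefore $K_2=(2/3+o(1))/d$, asymptotically four times the bound given by Dobrushin's condition. The same statements hold for the $Z_2$ gauge Higgs model. We also prove, for every $d\ge2$ and $K_2\ge0$, that the subspace contains a ferromagnetic transition, which Nishimori had left as an expectation.
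\end{abstract}

\maketitle

\section{Introduction}

Gauge symmetry supplies most of what is known exactly about spin glasses in finite dimensions. For independent $\pm J$ bonds it gives the average energy on the Nishimori line in closed form \cite{Nishimori1981}. That energy is analytic, even though the line passes from the paramagnetic to the ferromagnetic phase \cite{Horiguchi1982}.

Nishimori \cite{Nishimori2021} asked whether this survives correlations among the bonds. He added to their distribution a plaquette term of strength $K_2$, which penalizes frustration, and identified the energy in the corresponding subspace with a local expectation in the $Z_2$ gauge Higgs model. His main theorem says that the energy is analytic in the temperature if $K_2$ is small enough. It rests on the expansion of Osterwalder and Seiler \cite{Osterwalder1978,Fradkin1979}, and the admissible range of $K_2$ is left unspecified. He also argued, without proof, that a magnetic transition persists for $K_2>0$. His later papers \cite{Nishimori2024,Nishimori2026} treat other correlated distributions.

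The true range should end where the first-order line between the confining and Higgs regimes begins. This endpoint appears in mean-field theory \cite{Brezin1982,Drouffe1983}, and simulations place it at $K_2\approx0.689$ for $d=3$ \cite{Tupitsyn2010}. Rigorous criteria stop well short of it. In terms of $g=2(d-1)K_2$, Dobrushin's condition, which implies analyticity \cite{Dobrushin1987}, covers $g<1/3+o(1)$ for large $d$, whereas the mean-field endpoint has $g=4/3$. More recent work gives zero-free regions for general multi-spin interactions \cite{Barvinok2024,Barvinok2026} and analyticity of perturbed $Z_2$ gauge models at very low or very high temperature \cite{Sengoku2026}. To our knowledge, no earlier result identifies the threshold, even asymptotically.

We prove that the threshold in $g$ tends to $4/3$ as $d\to\infty$. The main task is to establish analyticity below this value. It cannot be done by a criterion that remains valid when arbitrary bonds are frozen, because a suitably frozen system orders as soon as $g>1+o(1)$. We use instead a cancellation of signs that develops under the heat-bath dynamics of the bonds. Just above $4/3$ we show that the energy jumps. Both results require large $d$. In addition, we prove the existence of the magnetic transition for all $d\ge2$ and $K_2\ge0$.

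Section~\ref{sec:main} presents the model and the results, and Sec.~\ref{sec:conclusion} discusses what remains open. The two longer proofs are in the Appendixes, where we also credit the methods on which they draw.

\section{Ising spin glass with plaquette correlations in disorder}
\label{sec:main}

We recall the model of Ref.~\cite{Nishimori2021} and its reduction to a gauge theory, and then state our results.

\subsection{Distribution of disorder}

Take the box $\{-L,\dots,L\}^d$, $d\ge2$, with its $N_B$ bonds $e=\pij$ and all the plaquettes $\Box$ that it contains. The quenched variables $\tau_e=\pm1$ have the distribution
\begin{align}
 P(\tau)=\frac1{Z_\tau}\exp\Big(K_1\sum_e\tau_e+K_2\sum_\Box\tau_\Box\Big),\qquad K_1,K_2\ge0,
 \label{eq:P}
\end{align}
where $\tau_A=\prod_{e\in A}\tau_e$. Given $\tau$, the spins $S_i=\pm1$ have the weight
\begin{align}
 \frac1{Z_s(\tau)}\exp\Big(K\sum_{\pij}\tau_{ij}S_iS_j\Big)
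 \label{eq:spin}
\end{align}
at inverse temperature $K\ge0$. The boundary spins are either free or fixed to $+1$. We write $[\cdots]$ and $\langle\cdots\rangle$ for the averages over Eqs.~(\ref{eq:P}) and (\ref{eq:spin}), respectively. Each bond of $\ZZ^d$ lies in $D$ plaquettes, and we measure the strength of correlation by $g$, where
\begin{align}
 D=2(d-1),\qquad g=DK_2 .
\end{align}

We shall use the Griffiths inequalities \cite{Friedli2017} in the following form. If all couplings of a system of $\pm1$ variables are nonnegative, then monomials have nonnegative expectations and covariances. Changing the signs of some of these couplings cannot increase the modulus of the expectation of a monomial.

\subsection{Average energy in the subspace $K=K_1$}

\subsubsection{Reduction to the gauge Higgs model}

From now on $K_1=K$. The product of Eqs.~(\ref{eq:P}) and (\ref{eq:spin}) is then invariant under $\tau_{ij}\to\tau_{ij}S_iS_j$, since $Z_s$ and $\tau_\Box$ are. This gives Nishimori's formula \cite{Nishimori2021} for the average energy,
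\begin{align}
 E(K,K,K_2)=-\sum_{\pij}[\langle\tau_{ij}S_iS_j\rangle]=-\sum_e[\tau_e].
\end{align}
By the Griffiths inequalities, $[\tau_A]$ increases with the box. Hence $P$ converges to a Gibbs measure $\mu$, the same along every sequence of rectangular boxes exhausting $\ZZ^d$, and $\mu$ has all the lattice symmetries. The same monotonicity shows that averages of local expectations over the box converge to their values in $\mu$. In particular,
\begin{align}
 \lim_{L\to\infty}\frac{E(K,K,K_2)}{N_B}=-m(K,K_2),\qquad m(K,K_2)=\mu(\tau_e),
\end{align}
and $m$ is nondecreasing in $K$. Define
\begin{align}
 K_2^*(d)=\sup\{k\ge0:\ m(\cdot,K_2)\text{ is real analytic on }[0,\infty)\text{ for all }K_2\in[0,k]\}.
\end{align}
The main theorem of Ref.~\cite{Nishimori2021} is the statement $K_2^*(d)>0$.

\subsubsection{Range of analyticity}

\begin{theorem}
\label{thm:analytic}
For every $g_0\in(0,4/3)$ there is $d_0$ such that the following holds for $d\ge d_0$. In the whole strip $K\ge0$, $0\le DK_2\le g_0$, the bond variables have a unique Gibbs measure, and the expectation of every local function of $\tau$ is jointly real analytic in $(K,K_2)$. In particular, the energy per bond $-m(K,K_2)$ is analytic there.
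\end{theorem}

The proof is in Appendix~\ref{app:analytic}. The constant has a simple origin. A bond shares a plaquette with $3D$ others and affects each by at most $K_2$, which leads to Dobrushin's bound $3g<1$. The actual effect is close to $K_2(1-m^2)\tau_b\tau_c$, where $b$ and $c$ are the other two bonds of the plaquette. If the sign $\tau_b\tau_c$ can be averaged before absolute values are taken, the total becomes $3g\,m^2(1-m^2)\le 3g/4$.

This averaging is essential. Freeze to $+1$ all bonds except those joining the hyperplanes $x_1=0$ and $x_1=1$. What remains is the Ising ferromagnet on $\ZZ^{d-1}$ with coupling $K_2$ and field $K$. At $K=0$ it has long-range order for any fixed $g>1$ and large $d$ \cite{FSS1976}. Thus Theorem~\ref{thm:analytic} includes points at which complete analyticity in the sense of Ref.~\cite{Dobrushin1987} fails.

\subsubsection{Discontinuity of the average energy}

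To state the converse we need the mean-field function on $[-1,1]$,
\begin{align}
 \phi_K(x)=Kx+\frac g4x^4-I(x),\qquad I(x)=\int_0^x\artanh y\,dy .
\end{align}
Its derivative is $K-\psi(x)$, where
\begin{align}
 \psi(x)=\artanh x-gx^3,\qquad \psi'(x)=\frac{1-3gx^2(1-x^2)}{1-x^2}.
 \label{eq:psi}
\end{align}
Put $g_*=\inf_{0<x\le1}4I(x)/x^4$. Since $I(x)\ge x^2/2+x^4/12$, we have $g_*\ge7/3$, and numerically $g_*\approx2.755$.

Let $4/3<g<g_*$. For $K=0$ the only maximizer of $\phi_K$ is $0$, and for $K>0$ all maximizers are positive. In $[0,1)$, $\psi'$ is negative exactly on one interval $(s_-,s_+)$. So there is at most one maximizer in $[0,s_-]$, at most one in $[s_+,1]$, and none in between. The difference $\max_{[s_+,1]}\phi_K-\max_{[0,s_-]}\phi_K$ is continuous in $K$, is negative at $K=0$, and grows at rate at least $s_+-s_-$. It therefore has a single zero $K_{\rm mf}>0$, at which there are two maximizers $m_-<m_+$. The maximizer increases to $m_-$ as $K\uparrow K_{\rm mf}$ and decreases to $m_+$ as $K\downarrow K_{\rm mf}$.

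\begin{theorem}
\label{thm:jump}
Fix $g\in(4/3,g_*)$ and let $K_2=g/D$. For all sufficiently large $d$, the energy per bond is discontinuous at a point $K=K_{\rm t}(d)>0$. As $d\to\infty$,
\begin{align}
 K_{\rm t}(d)\to K_{\rm mf},\qquad m\big(K_{\rm t}(d)\pm0,\,K_2\big)\to m_\pm .
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:jump}. Letting $g_0\uparrow4/3$ in Theorem~\ref{thm:analytic} and $g\downarrow4/3$ in Theorem~\ref{thm:jump} gives the threshold.

\begin{corollary}
$\displaystyle\lim_{d\to\infty}d\,K_2^*(d)=2/3$.
\end{corollary}

\subsubsection{Ferromagnetic order}

Analyticity of the energy is of interest because the spins undergo a transition at the same time. The next result extends the existence of this transition from $K_2=0$ \cite{Horiguchi1982} to all $K_2\ge0$. Let $K_{\rm I}(d)>0$ be the critical coupling of the pure Ising model.

\begin{theorem}
\label{thm:order}
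Let $d\ge2$, $K_2\ge0$ and $K_1=K$, and fix the boundary spins to $+1$. If $K<K_{\rm I}(d)$, then $[\langle S_0\rangle]\to0$ as $L\to\infty$. If $K\ge C_1\sqrt{(\ln d)/d}$, where $C_1$ is an absolute constant, then $[\langle S_0\rangle]\ge1/2$ for every $L$.
\end{theorem}

\begin{proof}
For every $\tau$, $|\langle S_0\rangle|$ is at most its value for $\tau\equiv1$. This proves the first claim.

For the second we use the Peierls argument. A contour is the set of bonds leaving a finite connected set of sites that contains $0$ and has connected complement. It has at least $2d$ bonds, and the number of contours with $n$ bonds is at most $d^{Cn/d}$ for an absolute constant $C$ \cite{Lebowitz1998,Balister2007}.

If $S_0=-1$, then $S_iS_j=-1$ on all bonds of some contour $\gamma$ that encloses no boundary site. Flipping the enclosed spins bounds the thermal probability of this event by
\begin{align}
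 \min\big(1,e^{-2K\sum_{e\in\gamma}\tau_e}\big)\le e^{-K\sum_{e\in\gamma}\tau_e}.
\end{align}
Let $[\cdots]'$ be the disorder average with the terms $K\tau_e$, $e\in\gamma$, deleted from Eq.~(\ref{eq:P}). Monomials have nonnegative expectations in $[\cdots]'$, so
\begin{align}
 \big[e^{-K\sum_{e\in\gamma}\tau_e}\big]=\frac{1}{\big[\prod_{e\in\gamma}(\cosh K+\tau_e\sinh K)\big]'}\le(\cosh K)^{-|\gamma|}.
\end{align}
If $C_1$ is large enough, the assumption on $K$ gives $\cosh K\ge d^{C/d}(2d)^{1/d}$. The averaged probability that $S_0=-1$ is then at most $\sum_{n\ge2d}(2d)^{-n/d}\le1/(2d)\le1/4$.
\end{proof}

In the range of Theorem~\ref{thm:analytic}, the energy is thus analytic across a magnetic transition. Since $K_{\rm mf}>0$, the jump in Theorem~\ref{thm:jump} lies inside the ferromagnetic phase for large $d$. It comes from a transition of the disorder distribution itself.

\section{Conclusion}
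\label{sec:conclusion}

For the spin glass with plaquette correlations, we have found the exact leading order, $2/(3d)$, of the range of $K_2$ over which the energy in the subspace $K=K_1$ is analytic at all temperatures. Equivalently, this is the asymptotic width of the analytic strip that joins the confining and Higgs regimes of the $Z_2$ gauge Higgs model. We have also shown that the subspace contains a magnetic transition for all $d\ge2$ and $K_2\ge0$.

We have not estimated how large $d$ must be in Theorems~\ref{thm:analytic} and \ref{thm:jump}, and they give no new bound on $K_2^*(3)$. We also leave open the nature of the singularity at the threshold, and the behavior of the energy for $g\ge g_*$.

\appendix

\section{Proof of Theorem \ref{thm:analytic}}
\label{app:analytic}

We show that the heat-bath dynamics of the bonds forgets a local change of its initial condition, and then continue the dynamics to complex couplings. Testing ergodicity over a finite time follows Maes and Shlosman \cite{Maes1991}. Analyticity was derived from a coarse-grained Glauber dynamics by Ott \cite{Ott2020} for the Ising model. His argument uses a monotone coupling, which the four-bond interaction does not provide, and we work with likelihood ratios instead.

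Throughout, $K\ge0$ and $0\le g\le g_0$, and $\|\cdot\|$ is the supremum norm. The symbols $O(\cdot)$ and $o(1)$ refer to $d\to\infty$. They are uniform in $K$, $g$, the initial condition, and the nodes involved.

\subsection{Heat-bath sweeps}

Write $(x,\nu)$ for the bond from $x$ to $x+\uv_\nu$. The distance between two bonds is the sup-distance between their base points $x$. Two distinct bonds are \emph{neighbors} if they lie in a common plaquette, which is then unique. Neighbors are at distance at most $1$. A bond has $D$ parallel neighbors and four neighbors in each other direction, $3D$ in all.

Give $(x,\nu)$ the color $2\nu-1$ or $2\nu$ according to the parity of $\sum_ix_i$. Neighbors have different colors. A \emph{sweep} resamples the bonds of colors $1,\dots,2d$ in turn from their conditional distributions. Every Gibbs measure is invariant under a sweep.

Start from a configuration $\eta$. For the \emph{node} $v=(e,n)$ in \emph{layer} $n$, let $\tau_v$ be the value of $e$ after $n$ sweeps. For $n\ge1$, the \emph{parents} of $v$ are the nodes $(e',n)$ for neighbors $e'$ of lower color and $(e',n-1)$ for neighbors of higher color. They form $D$ disjoint triples, one for each plaquette containing $e$. A history has weight $\prod_vp_v$, the product being over nodes outside layer $0$, where
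\begin{align}
 p_v=\frac{1+\tau_vM_v}2,\qquad M_v=\tanh\Big(K+K_2\sum_{\{a,b,c\}}\tau_a\tau_b\tau_c\Big)
 \label{eq:pv}
\end{align}
and the sum is over the triples of $v$. We write $\EE_\eta$, or $\EE$, for the expectation.

A node has at most $3D$ children. An ancestor and a descendant within layers $0,\dots,n$ are at distance at most $2dn$. Each computation below takes place in a finite set of nodes closed under taking parents. We order this set by layer and then by color, breaking ties arbitrarily, so that parents precede their children.

Let $\tau^v$ be the history with the single value $\tau_v$ flipped, and put $\partial_vF=\frac12\tau_v\{F(\tau)-F(\tau^v)\}$. If $w$ is a child of $v$ and $\{v,b,c\}$ is the corresponding triple, the mean value theorem gives
\begin{align}
 |\partial_vM_w|\le K_2,\qquad \partial_vM_w=K_2\tau_b\tau_c\big\{1-M_w^2+O(1/D)\big\}.
 \label{eq:dM}
\end{align}
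We also put $r_{vw}=p_w(\tau^v)/p_w(\tau)$, which satisfies $|\ln r_{vw}|\le4K_2$, and $R_v=\prod_wr_{vw}$, the product being over the children of $v$.

\begin{lemma}
\label{lem:flip}
Fix an integer $k$, on which the error terms may depend.

(a) Let $R$ be a product of at most $kD$ factors $r_{vw}$ with distinct $w$. Then $\EE R=1$ and $\EE|R-1|=O(D^{-1/2})$.

(b) Let $b_1,\dots,b_j$, $j\le k$, be distinct nodes outside layer $0$. Let $H$ be a local function that does not depend on them, with $\|H\|\le1$. Let $F$ be $H$ times at most $k$ factors of the form $M_w$ or $1-M_w^2$. Then
\begin{align}
 \EE\Big[F\prod_i\tau_{b_i}\Big]=\EE\Big[F\prod_iM_{b_i}\Big]+O(D^{-1/2}).
\end{align}
\end{lemma}

\begin{proof}
(a) Given the nodes before $w$, the factor $r_{vw}$ has mean $1$ and second moment $1+O(D^{-2})$. Successive conditioning gives $\EE R=1$ and $\EE R^2=1+O(1/D)$.

(b) The quantity $(\tau_b-M_b)p_b=\tau_b(1-M_b^2)/2$ is odd in $\tau_b$. For any local $G$, the substitution $\tau\to\tau^b$ therefore gives
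$\EE[(\tau_b-M_b)G]=-\EE[(\tau_b-M_b)R_b\,G(\tau^b)]$. Averaging the two sides, we find
\begin{align}
 \big|\EE[(\tau_b-M_b)G]\big|\le2\|\partial_bG\|+\|G\|\,\EE|R_b-1|.
\end{align}
Use this to replace the $\tau_{b_i}$ by $M_{b_i}$ one at a time. The cofactor $G$ depends on $\tau_{b_i}$ only through boundedly many $M_w$, so $\|\partial_{b_i}G\|=O(1/D)$. Part (a) bounds the other term.
\end{proof}

\subsection{Concentration of the local fields}

\begin{lemma}
\label{lem:interval}
For every $\delta>0$ there is $n_0=n_0(\delta,g_0)$ with the following property. For each $K$ and $g$ there is an interval $J\subset[-1,1]$ of length at most $\delta$ such that $\EE\dist(M_v,J)=o(1)$ for all nodes $v$ in layers $n>n_0$.
\end{lemma}

\begin{proof}
Define nested intervals $J_n=[l_n,u_n]$ by $J_0=[-1,1]$ and
\begin{align}
 J_{n+1}=\{\tanh(K+gxyz):x,y,z\in J_n\}.
\end{align}
By induction $|l_n|\le u_n$, and
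\begin{align}
 u_{n+1}=\tanh(K+gu_n^3),\qquad l_{n+1}=\tanh\big(K+g\min(l_n^3,l_nu_n^2)\big).
\end{align}
Let $l$ and $u$ be the limits. Then $\psi(u)=K$, and $\psi$ is strictly increasing by Eq.~(\ref{eq:psi}), since $g<4/3$.

Suppose that $l<0$. Then $0\le K=g|l|u^2-\artanh|l|<|l|(gu^2-1)$. This forces $u>\sqrt3/2$ and $K<1/3$. But then
\begin{align}
 K=\psi(u)>\psi(\sqrt3/2)\ge\ln(2+\sqrt3)-\sqrt3/2>0.45,
\end{align}
a contradiction. Hence $l\ge0$, so that $\psi(l)=K$ and $l=u$.

The lengths of the $J_n$ are continuous in $(K,g)$ and decrease to zero. By Dini's theorem they do so uniformly for bounded $K$. For large $K$, $J_1$ is already shorter than $\delta$. We can therefore take $J=J_{n_0}$ with $n_0$ independent of $K$ and $g$.

It remains to show, by induction on $n$, that $\EE\dist(M_v,J_n)=o(1)$ in all layers above $n$. This is trivial for $n=0$. Let $v$ lie above layer $n+1$, so that its parents lie above layer $n$. For each triple $t=\{a,b,c\}$ of $v$, put $Y_t=\tau_a\tau_b\tau_c-M_aM_bM_c$. Lemma~\ref{lem:flip}(b) gives $\EE Y_tY_{t'}=O(D^{-1/2})$ for $t\ne t'$, whence $\EE|K_2\sum_tY_t|=o(1)$. The products $xyz$ with $x,y,z\in J_n$ fill an interval, which contains their averages. Therefore
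\begin{align}
 \dist(M_v,J_{n+1})\le\Big|K_2\sum_tY_t\Big|+K_2\sum_{a\text{ parent of }v}\dist(M_a,J_n).
\end{align}
Since $3DK_2\le4$, this completes the induction.
\end{proof}

\subsection{Decay of influence}

For a bond $a$, let $\partial_a$ denote the half-difference with respect to $\eta_a$.

\begin{lemma}
\label{lem:contract}
There are $T_0\ge2$ and $d_0$, depending only on $g_0$, such that the following holds for $d\ge d_0$, with $\rho=2dT_0$. Let $G$ be a local function of layers $0,\dots,T_0$ that does not depend on the nodes below layer $T_0$ within distance $\rho$ of $a$. Then, for every $\eta$,
\begin{align}
 |\partial_a\EE_\eta G|\le\frac12\max_{e:\,\dist(e,a)\le\rho}\|\partial_{(e,T_0)}G\|.
\end{align}
\end{lemma}

\begin{proof}
By homogeneity, it suffices to bound the left side by $1/2$ when the maximum is at most $1$.

\emph{Expansion in paths.} Let $\EE_v$ be the expectation given the nodes up to and including $v$, and let $\Phi_v=\EE_vG$. For $v_0=(a,0)$ we set $\EE_{v_0}=\EE_\eta$. Flipping $v$ changes only the transition weights of its children among the later nodes, so $\Phi_v(\tau^v)=\EE_v[R_vG(\tau^v)]$. Telescope
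\begin{align}
 1-R_v=\sum_wR_{vw}(1-r_{vw}),\qquad R_{vw}=\prod_{w'<w}r_{vw'},
\end{align}
where $w$ and $w'$ run over the children of $v$. Given the nodes before $w$, the mean of $(1-r_{vw})G$ is $\{M_w(\tau)-M_w(\tau^v)\}\partial_w\Phi_w$. It follows that
\begin{align}
 \partial_v\Phi_v=\EE_v\Big[R_v\,\partial_vG+\sum_wR_{vw}\,(\partial_vM_w)\,\partial_w\Phi_w\Big].
\end{align}
The coefficient $R_{vw}\partial_vM_w$ depends only on nodes before $w$, so we may iterate:
\begin{align}
 \partial_a\EE_\eta G=\sum_\gamma\EE\Big[R_\gamma\,\partial_{v_k}G\prod_{i=1}^k\partial_{v_{i-1}}M_{v_i}\Big],\qquad
 R_\gamma=R_{v_0v_1}\cdots R_{v_{k-1}v_k}R_{v_k}.
 \label{eq:paths}
\end{align}
Here $\gamma=(v_0,\dots,v_k)$ runs over paths in which each node is a child of the previous one. By the hypothesis on $G$, only paths ending in layer $T_0$ contribute. The factors $r_{vw}$ in $R_{v_{i-1}v_i}$ have $v_{i-1}<w<v_i$, and those in $R_{v_k}$ have $w>v_k$. Thus Lemma~\ref{lem:flip}(a) applies to $R_\gamma>0$. In particular, each term of Eq.~(\ref{eq:paths}) has modulus at most $K_2^k$.

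\emph{Counting paths.} Give each step the weight $x/D$. Colors increase along a path inside one layer. Such a path therefore enters each new direction at most once, in at most four ways, and makes at most one parallel step in each direction. The paths from a given node inside its layer thus have total weight at most $(1+x)\{1+4x(1+x)/D\}^{d-1}$. Including the step that enters the layer, each layer contributes at most
\begin{align}
 \Gamma(x)=3x(1+x)e^{2x(1+x)},
\end{align}
which does not depend on $d$. Since $K_2\le2/D$, the paths with more than $k_0$ steps contribute at most $2^{-k_0}\Gamma(4)^{T_0}$ to Eq.~(\ref{eq:paths}).

Now let $k\le k_0$, with $k_0$ fixed. Step $i$ uses the plaquette $\Box_i$ that contains the bonds of $v_{i-1}$ and $v_i$. Call $\gamma$ \emph{regular} if each $\Box_i$ shares no bond with the earlier plaquettes other than the bond of $v_{i-1}$. Two bonds lie in at most one common plaquette, so at most $12k$ choices violate this condition at each step. There are thus at most $12k^2(3D)^{k-1}$ irregular paths with $k$ steps, and their total contribution is $O(1/D)$.

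\emph{Averaging the signs.} Let $\gamma$ be regular, and let $\{v_{i-1},b_i,c_i\}$ be the triple used in step $i$. All the $b_i$ and $c_i$ are distinct. By Eq.~(\ref{eq:dM}) and Lemma~\ref{lem:flip}(a), the term of $\gamma$ is
\begin{align}
 K_2^k\Big\{\EE\Big[\partial_{v_k}G\prod_{i=1}^k(1-M_{v_i}^2)\tau_{b_i}\tau_{c_i}\Big]+o(1)\Big\}.
 \label{eq:term}
\end{align}
Choose $\delta>0$ so that $s=1/4+2\delta$ satisfies $\lambda=3g_0s<1$, and take $n_0$ and $J$ from Lemma~\ref{lem:interval}. For $x,y,z\in J$ we have $(1-x^2)|yz|\le x^2(1-x^2)+2\delta\le s$.

Call step $i$ \emph{inner} if $v_i$ lies in one of the layers $n_0+2,\dots,T_0-1$, and let $j(\gamma)$ be the number of inner steps. For an inner step, the nodes $v_i,b_i,c_i$ lie above layer $n_0$, below layer $T_0$, and within distance $\rho$ of $a$. So $\partial_{v_k}G$ does not depend on them. By Lemma~\ref{lem:flip}(b), we may replace $\tau_{b_i}\tau_{c_i}$ by $M_{b_i}M_{c_i}$ in all inner steps. Bounding the other factors by $1$ and using Lemma~\ref{lem:interval}, we find that Eq.~(\ref{eq:term}) has modulus at most $K_2^k\{s^{j(\gamma)}+o(1)\}$.

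Every path has at least $T_0-n_0-2$ inner steps, and the choices for one inner step have total weight at most $3DK_2s\le\lambda$. Each of the other $n_0+2$ layers contributes at most $\Gamma(2)$. The errors remain $o(1)$ after summation, because $\sum_{k\le k_0}(3DK_2)^k$ is bounded. Altogether,
\begin{align}
 |\partial_a\EE_\eta G|\le\Gamma(2)^{n_0+2}\,\frac{\lambda^{T_0-n_0-2}}{1-\lambda}+2^{-k_0}\Gamma(4)^{T_0}+o(1).
\end{align}
Choose first $T_0$, then $k_0$, and finally $d_0$, so that each term is at most $1/6$.
\end{proof}

\begin{lemma}
\label{lem:iterate}
Let $d\ge d_0$ and $j\ge0$. Let $F$ be a local function of layers $0,\dots,jT_0$ that does not depend on the nodes below layer $jT_0$ within distance $j\rho$ of $a$. Then $|\partial_a\EE_\eta F|\le2^{-j}\|F\|$ for every $\eta$.
\end{lemma}

\begin{proof}
The case $j=0$ is trivial. For $j+1$, let $G$ be the expectation of $F$ given layers $0,\dots,T_0$. This is an expectation for the dynamics restarted from layer $T_0$, in which the earlier layers enter only as parameters of $F$. Hence $G$ satisfies the hypothesis of Lemma~\ref{lem:contract}. By induction, $\|\partial_{(e,T_0)}G\|\le2^{-j}\|F\|$ whenever $\dist(e,a)\le\rho$, and Lemma~\ref{lem:contract} gives the claim.
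\end{proof}

\subsection{Continuation to complex couplings}

Fix $d\ge d_0$ and a point $z_0=(K,K_2)$ of the strip. Let $T=jT_0$ and $\ell=j\rho=2dT$, and put
\begin{align}
 \epsilon=3d\,\ell^d\,2^{-j},\qquad \kappa=2(3\epsilon/2)^{7^{-d}}.
\end{align}
Both tend to zero as $j\to\infty$. Fix $j\ge1$ so large that $3\epsilon/2\le1$ and $(1+4\kappa)^{3^d}\le4/3$.

Partition $\ZZ^d$ into cubic \emph{blocks} of side $\ell$, labeled by $x\in\ZZ^d$, and assign bonds and nodes to blocks by their base points. As $\ell$ is even, the dynamics is invariant under shifts of the blocks. For a set $B$ of blocks, let $B^+$ be the set of blocks whose labels are within sup-distance $1$ of $B$.

For complex $z$ near $z_0$, define $p_v^z$ by Eq.~(\ref{eq:pv}). Since $\sum_{\tau_v}p_v^z=1$, these weights define a consistent complex expectation $\EE^z_\eta$ on local functions, holomorphic in $z$. We keep $\EE_\eta$ for the probability at $z_0$. Let $Q_zf(\eta)$ be the $\EE^z_\eta$ expectation of $f$ evaluated on layer $T$. Then $Q_z1=1$, and if $f$ depends only on $B$, then $Q_zf$ depends only on $B^+$.

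\emph{Changing one block.} Let $\Pi_x$ be the operator that substitutes $+1$ for all the initial values in block $x$. Put $\nabla_x=1-\Pi_x$ and $\nabla_A=\prod_{x\in A}\nabla_x$. Let $V_x$ be the set of nodes of layers $1,\dots,T-1$ in $\{x\}^+$, and define
\begin{align}
 Z^z_x=\sum_{\{\tau_v:\,v\in V_x\}}\ \prod_wp^z_w,\qquad W_x^z=1-\frac{\Pi_xZ_x^z}{Z_x^z},
\end{align}
where $w$ runs over $V_x$ and the children of its nodes. The product contains every weight that involves $V_x$ or the initial values in block $x$. The function $W^z_x$ does not depend on $V_x$, and it involves only blocks within distance $2$ of $x$. If a function $F$ of layers $0,\dots,T$ depends neither on $V_x$ nor on the initial values in block $x$, then summing over $V_x$ first gives
\begin{align}
 \nabla_x\EE^z_\eta F=\EE^z_\eta[W^z_xF].
 \label{eq:W}
\end{align}
Take $z=z_0$, and let $F$ be the sign of $W_x^{z_0}$ with its layer-$0$ arguments frozen at $\eta$. Applying Lemma~\ref{lem:iterate} to each of the $d\ell^d$ bonds of block $x$, we obtain $\EE_\eta|W_x^{z_0}|\le2d\ell^d2^{-j}=2\epsilon/3$.

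Up to shifts, only finitely many local configurations occur in $p_v^z$ and $Z_x^z$, and both are positive at $z_0$. Hence there is a complex neighborhood $U$ of $z_0$ on which, for all blocks, nodes and configurations,
\begin{align}
 Z^z_x\ne0,\qquad \EE_\eta|W_x^z|\le\epsilon,\qquad |p^z_v|\le(3/2)^{1/(7^dd\ell^dT)}\,p_v^{z_0}.
 \label{eq:U}
\end{align}

\emph{Changing many blocks.} Let $f$ depend only on a finite set $B$ of blocks, and let $A_0$ be a finite set of blocks at mutual distances at least $7$. Repeated use of Eq.~(\ref{eq:W}) gives
\begin{align}
 \nabla_{A_0}Q_zf(\eta)=\EE_\eta^z\Big[f\prod_{x\in A_0}W_x^z\Big].
\end{align}
The arguments of $W_x^z$ and their ancestors lie in blocks within distance $3$ of $x$. The $W^z_x$, $x\in A_0$, are therefore independent under $\EE_\eta$. Moreover, at most $7^dd\ell^dT(|B|+|A_0|)$ weights $p_v^z$ are needed to compute the expectation. By Eq.~(\ref{eq:U}),
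\begin{align}
 \|\nabla_{A_0}Q_zf\|\le(3/2)^{|B|}(3\epsilon/2)^{|A_0|}\|f\|.
\end{align}
Any finite set $A$ of blocks contains such an $A_0$ with $|A_0|\ge7^{-d}|A|$, namely its largest residue class modulo $7$. Each remaining $\nabla_x$ costs at most a factor $2$. Thus $\|\nabla_AQ_zf\|\le(3/2)^{|B|}\kappa^{|A|}\|f\|$.

Expanding $1=\prod_{x\in B^+}(\Pi_x+\nabla_x)$, we write $Q_zf=\sum_{A\subset B^+}h_A$, where $h_A$ depends only on $A$ and $\|h_A\|\le\|\nabla_AQ_zf\|$. For $z\in U$ it follows that
\begin{align}
 \sum_{A\subset B^+}4^{|A|}\|h_A\|\le(3/2)^{|B|}(1+4\kappa)^{3^d|B|}\|f\|\le2^{|B|}\|f\|.
 \label{eq:key}
\end{align}

\emph{Convergence.} For local $f$, let $\|f\|_*$ be the infimum of $\sum_i4^{|B_i|}\|f_i\|$ over finite decompositions $f=\text{const}+\sum_if_i$, where $f_i$ depends only on a finite nonempty set $B_i$ of blocks. Equation~(\ref{eq:key}) and $Q_z1=1$ imply
\begin{align}
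 \|Q_zf\|_*\le\tfrac12\|f\|_*,\qquad\|Q_zf-f\|\le\|f\|_* .
\end{align}
Hence $\|Q_z^{n+1}f-Q_z^nf\|\le2^{-n}\|f\|_*$, and $Q_z^nf(\eta)$ converges uniformly in $\eta$ and in $z\in U$. The limit is holomorphic in $z$. It does not depend on $\eta$, because the oscillation of a function is at most its $\|\cdot\|_*$ seminorm. For real $z\in U$, every Gibbs measure is invariant under $Q_z$, so its expectation of $f$ equals this limit. This proves uniqueness and analyticity near $z_0$. \hfill$\square$

\section{Proof of Theorem \ref{thm:jump}}
\label{app:jump}

We follow the strategy of Biskup and Chayes \cite{Biskup2003}: if $m$ nearly maximizes $\phi_K$, then it must skip an interval of values. They control fluctuations by the infrared bound for pair interactions. In its place we use the Fourier-space monotonicity behind the sliding-scale infrared bound of Aizenman and Duminil-Copin \cite{Aizenman2021}, applied on a three-dimensional sublattice so that the constants do not depend on $d$.

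In this Appendix $g$ is fixed, and constants may depend on it unless they are called absolute. Put $\phi_K^*=\max\phi_K$ and
\begin{align}
 h_e=K+K_2\sum_{\Box\ni e}\tau_{\Box\setminus e},\qquad M_e=\tanh h_e,\qquad
 \Delta_\Box=\frac14\sum_{e\in\Box}M_e^4-\prod_{e\in\Box}M_e .
\end{align}
We use two facts about $M_e$. It is the conditional mean of $\tau_e$ given the other bonds, and flipping one other bond changes it by at most $2K_2$. Also, if $M_1,\dots,M_4$ are the values on a plaquette in any order, then
\begin{align}
 4\Delta_\Box=(M_1^2-M_2^2)^2+(M_3^2-M_4^2)^2+2(M_1M_2-M_3M_4)^2 .
 \label{eq:Delta}
\end{align}

\subsection{Mean-field bound}

The next proof is an instance of the low-complexity approach to mean-field approximation \cite{Chatterjee2016,Austin2019}.

\begin{lemma}
\label{lem:mf}
Uniformly in $K\ge0$, we have $\mu\big(\phi_K^*-\phi_K(M_e)\big)+\frac g4\,\mu(\Delta_\Box)=O(D^{-1/4})$.
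\end{lemma}

\begin{proof}
Work in a finite box, where $\ln Z_\tau=\mathcal H+K\sum_e[\tau_e]+K_2\sum_\Box[\tau_\Box]$ and $\mathcal H$ is the entropy of $P$. The two facts above give $[\tau_e]=[M_e]$ and, on replacing one factor at a time, $[\tau_\Box]=[\prod_{e\in\Box}M_e]+O(1/D)$.

Let $\alpha=D^{-1/4}$. For a set $X$ of bonds, put
\begin{align}
 \tilde h_e=K+K_2\,\alpha^{-3}\sum_{\Box\ni e:\ \Box\setminus e\subset X}\tau_{\Box\setminus e}.
\end{align}
Consider the distribution under which the bonds of $X$ are uniform and, given these, the other bonds are independent with means $\tanh\tilde h_e$. The relative entropy of $P$ with respect to it is nonnegative, so
\begin{align}
 \mathcal H&\le|X|\ln2+\sum_e\big[\ln(2\cosh\tilde h_e)-\tau_e\tilde h_e\big]\nonumber\\
 &\le|X|\ln2+\sum_e\Big[\ln2-I(M_e)+\tfrac12(\tilde h_e-h_e)^2\Big].
\end{align}
In the first line we added the nonnegative terms with $e\in X$. In the second we replaced $\tau_e$ by $M_e$, which is allowed because $\tilde h_e$ does not involve $\tau_e$, and expanded to second order about $h_e$.

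Now let $X$ contain each bond independently with probability $\alpha$. The triples $\Box\setminus e$ are disjoint, so the mean of $(\tilde h_e-h_e)^2$ over $X$ is at most $DK_2^2\alpha^{-3}=g^2\alpha$. Each bond is in at most $D$ plaquettes, and we obtain
\begin{align}
 \ln Z_\tau\le\sum_e[\ln2+\phi_K(M_e)]-K_2\sum_\Box[\Delta_\Box]+N_B\,O(\alpha).
\end{align}
The variational principle with a product measure gives $\liminf_{L\to\infty}N_B^{-1}\ln Z_\tau\ge\ln2+\phi_K^*$. The number of plaquettes per bond tends to $D/4$, and the lemma follows as $L\to\infty$.
\end{proof}

\subsection{Bound on fluctuations}

Let $d\ge4$. For $x\in\ZZ^3$, identified with $\ZZ^3\times\{0\}\subset\ZZ^d$, define
\begin{align}
 A_x=\frac1{d-3}\sum_{\nu=4}^d\tau_{(x,\nu)} .
\end{align}

\begin{lemma}
\label{lem:variance}
There is an absolute constant $C_0$ such that $\Var_\mu A_0\le C_0\,\mu\big((A_0-A_{\uv_1})^2\big)$ at every $K>0$ where $m(\cdot,K_2)$ is differentiable.
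\end{lemma}

\begin{proof}
\emph{Summability.} Raise the field $K$ by $h>0$ on a finite set of bonds. By the Griffiths inequalities, the resulting mean of $\tau_e$ is at most $m(K+h,K_2)$. Differentiating at $h=0$ and enlarging the set gives $\sum_{e'}\Cov_\mu(\tau_e,\tau_{e'})\le\partial_Km<\infty$, with nonnegative terms. So $\chi(x)=\Cov_\mu(A_0,A_x)$ is absolutely summable on $\ZZ^3$. Its Fourier transform $\hat\chi(p)$ is continuous, nonnegative, and invariant under permutations and sign changes of the coordinates.

\emph{Reflection positivity.} Let $\theta$ be the reflection in one of the planes $x_1=0$, $x_1=-1/2$, $x_1-x_2=0$ or $x_1-x_2=-1$. Then $\mu(\bar F\,\theta F)\ge0$ for every local function $F$ of the bonds in a closed half-space bounded by that plane. This is the standard argument \cite{Osterwalder1978,FILS1978}, which we recall. In a symmetric box, expand the factors $1+\tau_\Box\tanh K_2$ of the plaquettes cut by the plane. For $x_1=0$ there are none. For a diagonal plane, each such $\tau_\Box$ has the form $G\,\theta G$. For $x_1=-1/2$, it is $G\,\theta G$ times two bonds that cross the plane, and summing over the crossing bonds gives nonnegative coefficients because $K\ge0$. In every case, once the bonds within the plane are fixed, each term is a nonnegative multiple of a squared modulus.

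Since $\theta A_x=A_{\theta x}$, the kernel $\chi(x-\theta y)$ is positive semidefinite on each of these half-spaces.

\emph{Monotonicity.} Fix $p_2,p_3$ and put $a(n)=\sum_{x_2,x_3}\chi(n,x_2,x_3)e^{i(p_2x_2+p_3x_3)}$. Test the first two reflections against plane waves on large transverse squares. This shows that the matrices $a(n+n')$ and $a(n+n'+1)$, $n,n'\ge0$, are positive semidefinite. By the Stieltjes moment theorem and the decay of $a$, we have $a(n)=\int_{[0,1)}\lambda^{|n|}d\omega(\lambda)$ for a positive measure $\omega$. Hence
\begin{align}
 \hat\chi(p)=\int\frac{1-\lambda^2}{(1-\lambda)^2+2\lambda(1-\cos p_1)}\,d\omega(\lambda).
\end{align}
As functions of $p_1\in[0,\pi]$, therefore, $\hat\chi(p)$ is nonincreasing and $(1-\cos p_1)\hat\chi(p)$ is nondecreasing.

Repeat this on the sublattice of points $n(1,-1,0)+k(1,1,0)+x_3\uv_3$, where the two diagonal reflections act as $n\to-n$ and $n\to-n-1$. The Fourier transform of $\chi$ restricted to this sublattice is $\frac12\{\hat\chi(p)+\hat\chi(p+(\pi,\pi,0))\}$. This is thus nonincreasing in $p_1-p_2\in[0,\pi]$ at fixed $p_1+p_2$ and $p_3$. For $0\le p_2\le p_1$ with $p_1+p_2\le\pi/2$, we conclude that
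\begin{align}
 \hat\chi(p_1+p_2,0,p_3)\le\hat\chi(p)+\hat\chi(\pi-p_1,\pi-p_2,p_3)\le2\hat\chi(p).
\end{align}
Using this twice, and then $\chi(0)=\pi^{-3}\int_{[0,\pi]^3}\hat\chi$ with monotonicity in each coordinate, we get
\begin{align}
 \hat\chi(\tfrac\pi2,0,0)\le2\hat\chi(\tfrac\pi3,\tfrac\pi6,0)\le4\hat\chi(\tfrac\pi6,\tfrac\pi6,\tfrac\pi6)\le4\cdot6^3\chi(0).
\end{align}
Consequently, for $0<|p|_\infty\le\pi/2$,
\begin{align}
 \hat\chi(p)\le\hat\chi(|p|_\infty,0,0)\le\frac{864\,\chi(0)}{1-\cos|p|_\infty}.
\end{align}
The right side is integrable in three dimensions. So there is an absolute $r>0$ such that the region $|p|_\infty\le r$ carries at most half of the integral of $\hat\chi$. Finally,
\begin{align}
 \frac32\,\mu\big((A_0-A_{\uv_1})^2\big)=\int_{[-\pi,\pi]^3}\sum_{i=1}^3(1-\cos p_i)\,\hat\chi(p)\,\frac{d^3p}{(2\pi)^3}\ge\frac{1-\cos r}2\,\chi(0),
\end{align}
which proves the lemma.
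\end{proof}

\subsection{The jump}

Let $K\in[K_{\rm mf}/2,2K_{\rm mf}]$. All errors below are uniform in this interval. We have $\phi_K^*-\phi_K(x)\ge\phi_K(|x|)-\phi_K(x)=K(|x|-x)$, so Lemma~\ref{lem:mf} gives $\mu(|M_e|-M_e)=o(1)$. For neighbors $e,e'\in\Box$, Eq.~(\ref{eq:Delta}) gives $(|M_e|-|M_{e'}|)^4\le4\Delta_\Box$. Using Lemma~\ref{lem:mf} again, we find
\begin{align}
 \mu\big((M_e-M_{e'})^2\big)=o(1)\qquad\text{for neighbors }e,e'.
 \label{eq:rigid}
\end{align}

The two facts about $M_e$ also give $\mu\big((\tau_e-M_e)(\tau_{e'}-M_{e'})\big)=O(1/D)$ for $e\ne e'$. So $A_x$ differs by $o(1)$ in $L^2(\mu)$ from the average of the $M_{(x,\nu)}$, $\nu\ge4$. These bonds are pairwise neighbors, and Eq.~(\ref{eq:rigid}) shows that $A_x-M_{(x,4)}=o(1)$ in $L^2(\mu)$. Since $(0,4)$ and $(\uv_1,4)$ are neighbors as well, $\mu((A_0-A_{\uv_1})^2)=o(1)$.

The monotone function $m(K)=m(K,g/D)$ is differentiable on a dense set $\mathcal K_d$ of our interval. For $K\in\mathcal K_d$, Lemma~\ref{lem:variance} and $\mu(A_0)=m(K)$ imply that $M_e-m(K)=o(1)$ in $L^2(\mu)$. Lemma~\ref{lem:mf} and the uniform continuity of $\phi_K$ then yield
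\begin{align}
 \phi_K(m(K))\ge\phi_K^*-o(1)\qquad(K\in\mathcal K_d).
 \label{eq:nearmax}
\end{align}

Fix a small $\varepsilon>0$. No $\phi_K$ has a maximizer in $[m_-+\varepsilon,m_+-\varepsilon]$. By compactness and Eq.~(\ref{eq:nearmax}), $m$ avoids this interval on $\mathcal K_d$ for large $d$. The maximizer tends to $m_\pm$ as $K\to K_{\rm mf}\pm0$, so Eq.~(\ref{eq:nearmax}) also provides, for large $d$, points $K'<K''$ of $\mathcal K_d$ within $\varepsilon$ of $K_{\rm mf}$ such that
\begin{align}
 |m(K')-m_-|<\varepsilon,\qquad |m(K'')-m_+|<\varepsilon .
\end{align}
A monotone function that avoids an interval on a dense set, and takes values on both sides of it, jumps over it. The jump occurs at $K_{\rm t}(d)=\inf\{K:m(K)>(m_-+m_+)/2\}$, which lies in $(K',K'')$, and the one-sided limits there are within $\varepsilon$ of $m_-$ and $m_+$. As $\varepsilon$ is arbitrary, Theorem~\ref{thm:jump} follows. \hfill$\square$

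\begin{thebibliography}{99}

\bibitem{Nishimori1981} H. Nishimori, Internal energy, specific heat and correlation function of the bond-random Ising model, Prog. Theor. Phys. \textbf{66}, 1169 (1981).

\bibitem{Horiguchi1982} T. Horiguchi and T. Morita, Existence of the ferromagnetic phase in a random-bond Ising model on the square lattice, J. Phys. A \textbf{15}, L75 (1982).

\bibitem{Nishimori2021} H. Nishimori, Analyticity of the energy in an Ising spin glass with correlated disorder, arXiv:2110.01196 (2021).

\bibitem{Osterwalder1978} K. Osterwalder and E. Seiler, Gauge field theories on a lattice, Ann. Phys. (N.Y.) \textbf{110}, 440 (1978).

\bibitem{Fradkin1979} E. Fradkin and S. H. Shenker, Phase diagrams of lattice gauge theories with Higgs fields, Phys. Rev. D \textbf{19}, 3682 (1979).

\bibitem{Nishimori2024} H. Nishimori, Anomalous distribution of magnetization in an Ising spin glass with correlated disorder, arXiv:2410.06466 (2024).

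\bibitem{Nishimori2026} H. Nishimori, Exact mapping of a spin glass with correlated disorder to the pure Ising model, arXiv:2602.22657 (2026); Physical interpretation of spin-glass models with correlated disorder, arXiv:2611.16765 (2026).

\bibitem{Brezin1982} E. Br\'ezin and J.-M. Drouffe, Continuum limit of a $Z_2$ lattice gauge theory, Nucl. Phys. B \textbf{200}, 93 (1982).

\bibitem{Drouffe1983} J.-M. Drouffe and J.-B. Zuber, Strong coupling and mean field methods in lattice gauge theories, Phys. Rep. \textbf{102}, 1 (1983).

\bibitem{Tupitsyn2010} I. S. Tupitsyn, A. Kitaev, N. V. Prokof'ev, and P. C. E. Stamp, Topological multicritical point in the phase diagram of the toric code model and three-dimensional lattice gauge Higgs model, Phys. Rev. B \textbf{82}, 085114 (2010).

\bibitem{Dobrushin1987} R. L. Dobrushin and S. B. Shlosman, Completely analytical interactions: Constructive description, J. Stat. Phys. \textbf{46}, 983 (1987).

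\bibitem{Barvinok2024} A. Barvinok, On the zeros of partition functions with multi-spin interactions, arXiv:2406.04179 (2024).

\bibitem{Barvinok2026} A. Barvinok, On the dependence of the zero-free region of a partition function on the external field, arXiv:2608.03687 (2026).

\bibitem{Sengoku2026} S. Sengoku, W. Cao, and H. Watanabe, Thermodynamic stability of classical $\mathbb Z_2$ lattice gauge models, arXiv:2610.27938 (2026).

\bibitem{Friedli2017} S. Friedli and Y. Velenik, \emph{Statistical Mechanics of Lattice Systems} (Cambridge University Press, 2017), Chap.~3.

\bibitem{FSS1976} J. Fr\"ohlich, B. Simon, and T. Spencer, Infrared bounds, phase transitions and continuous symmetry breaking, Commun. Math. Phys. \textbf{50}, 79 (1976).

\bibitem{Lebowitz1998} J. L. Lebowitz and A. E. Mazel, Improved Peierls argument for high-dimensional Ising models, J. Stat. Phys. \textbf{90}, 1051 (1998).

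\bibitem{Balister2007} P. N. Balister and B. Bollob\'as, Counting regions with bounded surface area, Commun. Math. Phys. \textbf{273}, 305 (2007).

\bibitem{Maes1991} C. Maes and S. B. Shlosman, Ergodicity of probabilistic cellular automata: A constructive criterion, Commun. Math. Phys. \textbf{135}, 233 (1991).

\bibitem{Ott2020} S. Ott, Weak mixing and analyticity of the pressure in the Ising model, Commun. Math. Phys. \textbf{377}, 675 (2020).

\bibitem{Biskup2003} M. Biskup and L. Chayes, Rigorous analysis of discontinuous phase transitions via mean-field bounds, Commun. Math. Phys. \textbf{238}, 53 (2003).

\bibitem{Aizenman2021} M. Aizenman and H. Duminil-Copin, Marginal triviality of the scaling limits of critical 4D Ising and $\phi^4_4$ models, Ann. Math. \textbf{194}, 163 (2021).

\bibitem{Chatterjee2016} S. Chatterjee and A. Dembo, Nonlinear large deviations, Adv. Math. \textbf{299}, 396 (2016).

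\bibitem{Austin2019} T. Austin, The structure of low-complexity Gibbs measures on product spaces, Ann. Probab. \textbf{47}, 4002 (2019).

\bibitem{FILS1978} J. Fr\"ohlich, R. Israel, E. H. Lieb, and B. Simon, Phase transitions and reflection positivity. I, Commun. Math. Phys. \textbf{62}, 1 (1978).

\end{thebibliography}

\end{document}
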